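# The Minimax Regret of Bayesian Optimisation with Unbounded Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezzerg, Bogunovic and Knoblauch recently studied Bayesian optimisation against an adversary that adds arbitrarily large corruptions to $T_c$ of the $T$ observations. They obtained sublinear regret for $T_c$ up to about $T^{1/4}$. We determine the minimax regret of this problem for every Matérn kernel, every $T_c$ and every noise level, up to logarithmic factors. The answer depends on whether the adversary sees the noise in the observation it corrupts. If it does, the rate at constant noise is that of the Cai–Scarlett lower bound for corruptions of total magnitude $T_c$. If it does not, the regret is polynomially smaller whenever $T_c=T^\alpha$ with $\nu/(2\nu+d)<\alpha<1$, even though the corruptions are unbounded. The reason is that rare additive corruptions cannot move a mean without inflating a variance, and our algorithm keeps sampling wherever the variance is too large. We also give an upper bound for general kernels and characterise the regret curves attainable without knowing $T_c$. This identifies the best possible form of zero-cost robustness.

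## 1 Introduction

Bayesian optimisation (BO) maximises an expensive function by fitting a Gaussian process (GP) to noisy evaluations (Srinivas et al., 2010). The GP posterior mean is linear in the data, so a few bad evaluations can misdirect the whole search.

Most of the theory addressing this bounds the total magnitude of the corruptions by a budget $C$ (Bogunovic et al., 2020). With $\gamma_T$ denoting the maximum information gain, Bogunovic et al. (2022) obtain regret $\tilde{\mathcal O}(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$. In linear bandits the optimal corruption term is $C$ times the dimension (Bogunovic et al., 2021; He et al., 2022; Di and Gu, 2026), and Ye et al. (2023) extend upper bounds of this form to general function classes. For the Matérn-$\nu$ kernel in dimension $d$, Cai and Scarlett (2021) show that deterministic algorithms suffer regret
$$\Omega\big(T\,(C/T)^{\nu/(\nu+d)}\big). \tag{1}$$

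Ezzerg et al. (2025) argue that outliers are better described by bounding their *number* $T_c$ and leaving their size free. They prove sublinear regret for $T_c=\mathcal O(T^\alpha)$ with $\alpha<1/4$, and suggest that this range is conservative. They also ask that robustness come at *zero cost* on clean data, and list the need to know $T_c$ as a limitation.

Clipping the observations turns $T_c$ unbounded corruptions into a budget $C=\tilde{\mathcal O}(T_c)$. It is therefore natural to guess that the optimal regret is the clean rate plus (1) with $C=T_c$. We show that this guess is correct if the adversary can overwrite observations after seeing the noise. It is wrong by a polynomial factor if the adversary adds its corruption after seeing only the query and the past.

The closest results come from one-dimensional statistics, where shifts chosen before the noise form the two-groups model of Efron (2004). For point estimation, this model improves on Huber's by only a logarithmic factor (Kotekal and Gao, 2025). For confidence intervals that adapt to an unknown contamination level $\varepsilon$, the difference is much larger. Wang et al. (2026) obtain length about $n^{-1/4}+\sqrt\varepsilon$ from $n$ samples, whereas only logarithmic rates are possible in Huber's model (Luo and Gao, 2024). This second phenomenon governs BO even when $T_c$ is known, because the learner does not know *where* the corruptions are. Its interaction with adaptive sampling produces the new rates.

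**Contributions.** First, we give an algorithm for arbitrary kernels. Against additive corruption, the usual noise-dependent cost $T_c\gamma_T$ is replaced by $T_c\sqrt{\gamma_T}+T_c^{1/2}T^{1/4}\gamma_T^{3/4}$ (Theorem 1). Second, we prove that this algorithm is minimax optimal up to logarithms for all Matérn kernels (Theorem 2, our main result). This holds for additive corruption, for overwriting, and for every mixture of the two. Third, we characterise what is attainable when $T_c$ is unknown (Theorem 3 and Corollary 1).

## 2 Background

### 2.1 Bayesian Optimisation with GPs

Let $k$ be a continuous kernel on a compact set $\mathcal X$ with $k(x,x)\le1$. The objective $f$ satisfies $\|f\|_k\le 1$ in the associated reproducing kernel Hilbert space (RKHS). Other bounds reduce to these by rescaling. Over $T\ge2$ rounds the learner queries $x_1,\dots,x_T$ and incurs regret $R_T=\sum_t(\max f-f(x_t))$.

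The noise variables $\epsilon_t$ are i.i.d. with mean zero and variance $v$. They are $\sigma$-sub-Gaussian, meaning $\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The learner knows $\sigma\geq0$ and $v$; Appendix E shows that Theorem 2 does not need $v$ to be known. Lower bounds use $\mathcal N(0,\sigma^2)$ noise. For $\sigma>0$ we write $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}K)$, where $K$ is the Gram matrix of the points.

For a sequence $Z=(z_1,\dots,z_m)$ and an accuracy $\Delta>0$, we use the GP weights and posterior variance with nominal noise variance $\Delta^2$:
$$w(x)=(K_Z+\Delta^2I)^{-1}k_Z(x),\qquad \varsigma_Z^2(x)=k(x,x)-k_Z(x)^\top w(x).$$
The *design size* $m(\Delta)$ is the greatest length of a sequence in $\mathcal X$ with $\varsigma_{(z_1,\dots,z_{i-1})}(z_i)>\Delta$ for every $i$.

### 2.2 Frequency-Constrained Corruption

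**Definition 1 ($(T_c,T_o)$-adversary).** The adversary knows $f$, the algorithm and the entire past. In round $t$:

1. It sees $x_t$ and chooses a shift $c_t\in[-\infty,\infty]$.
2. Fresh noise is drawn, giving $y_t=f(x_t)+\epsilon_t+c_t$.
3. It sees $y_t$ and may *overwrite* it with any value before the learner receives it.

A round is *corrupted* if $c_t\ne0$ or $y_t$ is overwritten. At most $T_c$ rounds are corrupted, and at most $T_o\le T_c$ are overwritten.

The formal definition of Ezzerg et al. (2025) lets the adversary choose $c_t$ after seeing $x_t$ and makes no mention of seeing $\epsilon_t$. Read literally, this is the case $T_o=0$. Their accompanying discussion and experiments let the adversary dictate $y_t$, which is covered by $T_o=T_c$. Definition 1 includes both readings.

## 3 Audits and Excess Variance

Suppose that we query one point $n$ times, and that the adversary wants to move the average by $\Delta$ using $q\ll n$ shifts. By Cauchy–Schwarz it needs $\sum c_t^2\ge n^2\Delta^2/q$. Since the shifts are chosen before the noise, this energy appears in the residual sum of squares. A small excess variance therefore *certifies* a small bias. Variance tests expose attacks in a similar way in control systems (Satchidanandan and Kumar, 2017).

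Our basic routine samples a point until it obtains such a certificate. To handle infinite outliers it borrows the anchor and the plateau of Ezzerg et al. (2025), leaving observations near a robust anchor untouched.

Fix a finite set $\mathcal X_T\subset\mathcal X$ such that every $x$ has some $x'\in\mathcal X_T$ with $\|k(x,\cdot)-k(x',\cdot)\|_k\le1/T$. For $\delta\in(0,1)$, put
$$L=\log(7|\mathcal X_T|T^2/\delta),\qquad N=\sigma\sqrt{8L}.$$
The routine takes integer *guards* $u\ge s\ge0$. We call them *valid* if $u\ge T_c$ and $s\ge T_o$.

**Algorithm 1: Audit$(z,\Delta,u,s)$**

1. Query $z$ a total of $2u+1$ times. Let $g$ be the median observation, projected onto $[-1,1]$.
2. Put $\theta=N/\Delta$. Let $n_1$ be the least integer $n\ge1$ with
$$n\ge8u,\qquad n\ge\theta^2,\qquad n^2\ge u\theta^2(4\sqrt n+18s). \tag{2}$$
3. Keep querying $z$, and clip each new observation to $[g-6N,\,g+6N]$. For the first $n$ clipped values $\tilde y_t$, let $\bar y_n$ be their mean and let $\mathrm{RSS}_n=\sum(\tilde y_t-\bar y_n)^2$.
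4. Return $\bar y_n$ at the first $n\ge n_1$ for which $u\,(\mathrm{RSS}_n-nv)\le n^2\Delta^2$.

Lemma 3 below shows that $q$ corruptions prolong an audit by $\mathcal O(\theta\sqrt{uq})$ rounds and bias it by $\mathcal O(\Delta\sqrt{q/u})$. Both square roots matter. The first means that $m$ audits are delayed by only $\mathcal O(\theta u\sqrt m)$ rounds in total, rather than $\theta um$. The second means that their biases form a vector of Euclidean norm $\mathcal O(\Delta)$, which the GP posterior mean below does not amplify.

The resulting cost of $m$ audits, when at most $u'\le u$ corruptions occur, is of order
$$\ell(m,\theta;u,s,u')=m\Big[1+u+\theta^2+(u\theta^2)^{2/3}+\theta\sqrt{us}\Big]+\theta\sqrt{m\,u\,u'}. \tag{3}$$
The same expression appears in our lower bound.

## 4 Algorithm and Analysis

### 4.1 Algorithm

We place the audits inside phased elimination with designs driven by the posterior variance (Li and Scarlett, 2022). Repeating queries for robustness goes back to Bogunovic et al. (2022). Here the number of repetitions is decided by the observed variance.

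**Algorithm 2: Audited Phased Elimination (APE)**

The input is a sequence of guards $(u_j,s_j)$. Set $\mathcal A_1=\mathcal X_T$ and $J=\lceil\log_2T\rceil$. For $j=1,\dots,J$, do the following with $\Delta=\Delta_j=2^{-j}$.

1. Start with $Z$ empty. While some $x\in\mathcal A_j$ has $\varsigma_Z(x)>\Delta$, append it to $Z$.
2. For each $z_i\in Z$, obtain $\hat y_i=\text{Audit}(z_i,\Delta,u_j,s_j)$.
3. Put $\mu(x)=\sum_iw_i(x)\hat y_i$ and $\mathcal A_{j+1}=\{x\in\mathcal A_j:\mu(x)\ge\max_{\mathcal A_j}\mu-18\Delta\}$.

Afterwards, repeatedly query any point of $\mathcal A_{J+1}$. Halt as soon as $T$ queries have been made.

### 4.2 Theoretical Guarantees

Our first result holds for every kernel. Define
$$\Lambda(n)=1+\sup_{0<\Delta\le1}\Delta\min\{n,m(\Delta)\},$$
a noise-free complexity that is at most $1+n$.

**Theorem 1 (Regret for APE).** *Run APE with $(u_j,s_j)=(T_c,T_o)$ against any $(T_c,T_o)$-adversary. For an absolute constant $C$, with probability at least $1-\delta$,*
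$$R_T\le37+C\sum_{j=1}^J\Delta_j\min\big\{T,\ \ell(m(\Delta_j),N/\Delta_j;T_c,T_o,T_c)\big\}. \tag{4}$$
*If $\sigma>0$, put $\bar\gamma=1+\gamma_T$ and $n_T=\min\{3\gamma_T,\,T/(1+T_c)\}$. On the same event,*
$$R_T\le C\log T\Big[N\Big(\sqrt{T\bar\gamma}+T_c^{1/2}T^{1/4}\bar\gamma^{3/4}+T_c\sqrt{\bar\gamma}+\bar\gamma\sqrt{T_cT_o}\Big)+(1+T_c)\Lambda(n_T)\Big]. \tag{5}$$

For constant $\sigma$, the bound (5) is never worse than $\tilde{\mathcal O}(\sqrt{T\bar\gamma}+T_c\bar\gamma)$.

From here on, the *Matérn setting* means that $\mathcal X=[0,1]^d$ and that $k$ is a Matérn kernel of any smoothness $\nu>0$. The set $\mathcal X_T$ is then a grid of size polynomial in $T$. Constants in this setting depend only on $d$, $\nu$ and the lengthscale. Define
$$\mathcal R=T\min\Bigg\{1,\ \Big(\frac{\sigma^2}{T}\Big)^{\frac{\nu}{2\nu+d}}+\Big(\frac{1+T_c}{T}\Big)^{\min\{1,\frac\nu d\}}+\Big(\frac{\sigma^4T_c^2}{T^3}\Big)^{\frac{\nu}{4\nu+3d}}+\Big(\frac{\sigma T_c}{T}\Big)^{\frac{2\nu}{2\nu+d}}+\Big(\frac{\sigma\sqrt{T_cT_o}}{T}\Big)^{\frac{\nu}{\nu+d}}\Bigg\}.$$

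**Theorem 2 (Minimax Regret).** *In the Matérn setting, let $\sigma\ge0$ and $0\le T_o\le T_c\le T$.*

*(a) With probability at least $1-\delta$, APE with guards $(T_c,T_o)$ has $R_T\le C\log^3(T/\delta)\,\mathcal R$.*

*(b) Under Gaussian noise, for every algorithm (possibly randomised) there are an objective and a $(T_c,T_o)$-adversary such that $R_T\ge c\,\mathcal R/\sqrt{\log T}$ with probability at least $1/4$.*

The five terms of $\mathcal R$ correspond, in order, to five ways of hiding a peak of $f$. The adversary can:

1. let the noise hide it;
2. subtract it at every visit;
3. cancel its mean with rare shifts whose variance is too small to detect;
4. use rare shifts whose variance is detectable, and plant the same symptom everywhere else;
5. use rare shifts and erase their trace with overwrites.

Each term dominates for some values of the parameters. Part (a) says that no other attack does essentially better.

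**Separation from the budget model.** Take $\sigma=1$ and $T_c=T^\alpha$. For $\alpha\le\nu/(2\nu+d)$ the first term dominates and corruption is free. For $\nu/(2\nu+d)<\alpha<1$ and $T_o=T_c$, the last term equals (1) with $C=T_c$, and comparing exponents shows that it exceeds each of the other four by a power of $T$. For $T_o=0$ this term is absent. The table gives the exponent of $T$ in the regret when $\nu=d$.

| $\alpha$ | $1/3$ | $1/2$ | $5/8$ | $3/4$ |
|---|---|---|---|---|
| Ezzerg et al. (2025) | vacuous | vacuous | vacuous | vacuous |
| Clipping and Bogunovic et al. (2022) | $5/6$ | vacuous | vacuous | vacuous |
| Minimax, $T_o=T_c$ | $2/3$ | $3/4$ | $13/16$ | $7/8$ |
| Minimax, $T_o=0$ | $2/3$ | $5/7$ | $3/4$ | $5/6$ |

An analysis that uses only the number of outliers and a bound on their influence also applies when $T_o=T_c$. By Theorem 2(b), no such analysis can reach the last row.

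### 4.3 Unknown Budgets and Zero-Cost Robustness

Low clean regret is known to limit robustness to an unknown budget (Bogunovic et al., 2021; He et al., 2022). We can describe the entire trade-off. Consider the Matérn setting with Gaussian noise and $T_o=0$, and write
$$\ell_\Delta(u,s,u')=\ell(\Delta^{-d/\nu},\sigma/\Delta;u,s,u').$$

A *profile* is a nondecreasing function $\rho:\{0,\dots,T\}\to[1,\infty)$. It is *attainable* if a single algorithm has $\mathbb P(R_T\le\rho(u))\ge0.9$ for every $u$, every objective and every $(u,0)$-adversary. For $A\ge1$, it is *$A$-admissible* if
$$\Delta\,\ell_\Delta(u,0,u')\le A\rho(u')\qquad\text{whenever } u'\le u \text{ and } A\rho(u)/T<\Delta\le1 .$$

**Theorem 3 (Attainable Profiles).** *Every attainable profile is $C\sqrt{\log T}$-admissible. Conversely, if $\rho$ is $A$-admissible, then APE with suitable guards attains $CA\log^3(T)\,\rho$.*

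Among profiles with optimal clean regret, one is best at every corruption level simultaneously. Let $R_0=T^{(\nu+d)/(2\nu+d)}$ be the clean minimax rate. For real $0\le u\le R_0$, set
$$\rho_0(u)=\max\Big\{R_0,\ \ T\big(u^2/R_0^3\big)^{\frac{\nu}{\nu+3d}},\ \ T\big(u/R_0\big)^{\frac{\nu}{d-\nu}}\Big\},$$
where the last entry is present only if $d>\nu$. For $u>R_0$, set $\rho_0(u)=T$.

**Corollary 1 (Optimal Zero-Cost Robustness).** *Let $\sigma=1$. The profile $C\log^3(T)\rho_0$ is attainable. Conversely, if $\rho$ is attainable and $\rho(0)\le BR_0$ for some $B\ge1$, then $\rho(u)\ge\rho_0(u/B')/B'$ for all $u$, where $B'=CB^2\log T$.*

Thus zero-cost robustness with unknown $T_c$ is compatible with sublinear regret up to $T_c\approx R_0$, and no further.

## 5 Discussion and Conclusion

For Matérn kernels, Theorem 2 settles the cost of frequency-constrained corruption up to logarithms. It also shows that limiting the influence of outliers is only part of the optimal response. Additive outliers reveal where the adversary is working, and the learner gains a polynomial factor by sampling more at those points.

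Several questions remain. Our lower bounds concern Matérn kernels, and we do not claim that Theorem 1 is tight for every kernel. We treat RKHS objectives rather than GP sample paths. The audit relies on the noise variance being the same in every round, so it does not cover arbitrary martingale noise. Finally, the constants are not optimised, and we report no experiments.

## Appendix A: Notation and Proofs Structure

We write $a=d/\nu$ and $\phi(x)=k(x,\cdot)$. The constants $c,C>0$ may change from line to line.

We use the following standard facts about the Matérn kernel (see Wendland, 2005, Chapter 10). It has the form $k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$ with $S(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. The restriction to $[0,1]^d$ of a function $\psi$ on $\mathbb R^d$ has squared RKHS norm at most $C\int|\hat\psi|^2/S$. The first fact gives
$$\|\phi(x)-\phi(x')\|_k^2\le\int\min\{4,|\omega|^2|x-x'|^2\}\,S\le C|x-x'|^{\min\{\nu,1\}}.$$
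A grid of polynomial size therefore serves as $\mathcal X_T$, and $L\le C\log(T/\delta)$.

Appendix B proves the upper bounds. Appendix C proves a lower bound involving two corruption levels, which gives Theorem 2(b). Appendix D combines the two to treat unknown budgets. Appendix E treats unknown noise variance.

## Appendix B: Robust Regret Analysis

### B.1 High-Probability Events

Let $c'_t=c_t$ if $|c_t|\le4N$ and $c_t'=0$ otherwise, and put $F'_t=\frac12c_t'^2+2c'_t\epsilon_t$. Within a phase, let $\xi_i$ be the average noise over the first $n_1$ clipped rounds of the $i$-th audit.

**Lemma 1.** *With probability at least $1-\delta$, the following event $\mathcal G$ holds. For every interval $I\subseteq\{1,\dots,T\}$, with $n=|I|$,*
$$\text{(G1) }\Big|\sum_I\epsilon_t\Big|\le N\sqrt n,\qquad\text{(G2) }\Big|\sum_I\epsilon_t^2-nv\Big|\le N^2\sqrt n,\qquad\text{(G3) }\sum_IF'_t\ge-N^2 .$$
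*For every completed phase $j$ and every $x\in\mathcal A_j$,*
$$\text{(G4) }\Big|\sum_iw_i(x)\xi_i\Big|\le\Delta_j .$$

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$ and fix $I$. The sub-Gaussian tail bound shows that (G1) fails with probability at most $2e^{-4L}$.

For (G2), the moment bound $\mathbb E\epsilon^{2p}\le2(2\sigma^2)^pp!$ gives $\mathbb Ee^{\lambda(\epsilon^2-v)}\le e^{16\lambda^2\sigma^4}$ for $|\lambda|\le1/(4\sigma^2)$. Taking $\lambda=\pm1/(4\sigma^2\sqrt n)$ bounds the failure probability by $2e^{1-2L}\le2e^{-L}$.

For (G3), the shift $c'_t$ is chosen before $\epsilon_t$. Hence $\exp\sum_I(-\lambda c'_t\epsilon_t-\lambda^2\sigma^2c_t'^2/2)$ has mean at most one. At $\lambda=1/(2\sigma^2)$ this variable equals $\exp(-\sum_IF_t'/(4\sigma^2))$. By Markov's inequality, (G3) fails with probability at most $e^{-2L}$.

For (G4), expanding the square gives the standard identity (see Vakili et al., 2021a)
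$$\varsigma_Z^2(x)=\Big\|\phi(x)-\sum_iw_i(x)\phi(z_i)\Big\|_k^2+\Delta^2\|w(x)\|_2^2 .$$
Once the design is built, $\varsigma_Z\le\Delta$ on $\mathcal A_j$. Therefore every $x\in\mathcal A_j$ satisfies
$$\|w(x)\|_2\le1,\qquad\Big|f(x)-\sum_iw_i(x)f(z_i)\Big|\le\Delta. \tag{6}$$

Fix $j$ and $x\in\mathcal X_T$. Put $\tilde w_t=w_i(x)/n_1$ if $x\in\mathcal A_j$ and $t$ is among the first $n_1$ clipped rounds of the $i$-th audit of phase $j$. Otherwise put $\tilde w_t=0$. Each $\tilde w_t$ is determined before $\epsilon_t$ is drawn, and $\sum_t\tilde w_t^2\le1/n_1\le\Delta_j^2/N^2$. The martingale sub-Gaussian bound gives $\mathbb P(|\sum_t\tilde w_t\epsilon_t|>\Delta_j)\le2e^{-4L}$.

A union bound gives total failure probability at most $(5T^2+2J|\mathcal X_T|)e^{-L}\le\delta$. ∎

### B.2 Analysis of One Audit

In this subsection $\mathcal G$ holds, the guards are valid, and $q\le u$ is the number of corrupted rounds in the audit. Sums run over the first $n$ clipped rounds. Write $\tilde y_t=f(z)+\epsilon_t+b_t$, so that $b_t$ is the corruption that survives clipping.

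**Lemma 2 (Excess variance).** *We have $b_t=0$ in every uncorrupted round. For $n\ge\max\{1,8u\}$,*
$$\tfrac14\sum b_t^2-N^2(4\sqrt n+18s)\ \le\ \mathrm{RSS}_n-nv\ \le\ N^2(\sqrt n+49q).$$

*Proof.* By (G1), $|\epsilon_t|\le N$ for all $t$. At least $u+1$ of the first $2u+1$ observations are uncorrupted, so $|g-f(z)|\le N$. It follows that $|\epsilon_t+b_t|\le7N$ in every clipped round.

Put $F_t=\frac12b_t^2+2b_t\epsilon_t$. There are three kinds of round.

- *Not overwritten, with $|c_t|\le4N$.* Then $|y_t-g|\le6N$, so clipping has no effect. Hence $b_t=c_t$ and $F_t=F'_t$. This includes all uncorrupted rounds.
- *Not overwritten, with $|c_t|>4N$.* Either $b_t=c_t$, or $\tilde y_t=g\pm6N$ and $|b_t|\ge6N-2N$. In both cases $|b_t|\ge4N$, so $F_t\ge0=F'_t$.
- *Overwritten.* Then $F_t\ge-2\epsilon_t^2\ge-2N^2$ and $F_t'\le16N^2$, so $F_t\ge F_t'-18N^2$.

By (G3), $\sum F_t\ge-N^2(1+18s)$. Since $(\epsilon_t+b_t)^2=\epsilon_t^2+\frac12b_t^2+F_t$, (G2) gives
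$$\sum(\epsilon_t+b_t)^2\ge nv+\tfrac12\sum b_t^2-N^2(\sqrt n+1+18s).$$
By (G1), Cauchy–Schwarz and $n\ge8q$,
$$\frac1n\Big(\sum(\epsilon_t+b_t)\Big)^2\le2N^2+\frac{2q}n\sum b_t^2\le2N^2+\tfrac14\sum b_t^2 .$$
The difference of the two left-hand sides is $\mathrm{RSS}_n$, and $\sqrt n+3\le4\sqrt n$. This proves the lower bound.

For the upper bound, use $\mathrm{RSS}_n\le\sum(\epsilon_t+b_t)^2\le\sum\epsilon_t^2+49N^2q$ together with (G2). ∎

For use in Appendix E, we analyse a slightly more general audit. It is given $\hat v$ and $\zeta\ge0$ with $|\hat v-v|\le N^2\zeta$. It uses $\hat v$ in place of $v$ in step 4, and replaces the last condition in (2) by
$$n^2\ge u\theta^2(4\sqrt n+18s+4\zeta n). \tag{7}$$
Algorithm 1 is the case $\hat v=v$, $\zeta=0$. Dividing by $n^2$ shows that (7) holds for all $n\ge n_1$, and that
$$n_1\le C\big[1+u+\theta^2+(u\theta^2)^{2/3}+\theta\sqrt{us}+u\theta^2\zeta\big]. \tag{8}$$

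**Lemma 3 (Length and bias).** *The audit uses at most $2u+1+n_1+9\theta\sqrt{uq}$ rounds, even if the horizon interrupts it. If it finishes, it returns $f(z)+\xi+\beta$, where $\xi$ is the average noise over its first $n_1$ clipped rounds and $|\beta|\le7\Delta\sqrt{q/u}$, with the convention $0/0=0$.*

*Proof.* If $u=0$, the audit stops at $n_1$ and $\beta=0$. Assume $u\ge1$.

Suppose that the test in step 4 fails at some $n\ge n_1$. The upper bound of Lemma 2 and (7) give
$$n^2<u\theta^2(\sqrt n+\zeta n+49q)\le n^2/4+49u\theta^2q,$$
and therefore
$$n^2<66\,u\theta^2q. \tag{9}$$
So the number of clipped rounds is at most $\max\{n_1,1+9\theta\sqrt{uq}\}$. This proves the first claim.

Now suppose that the audit stops at $n=\tau$. The lower bound of Lemma 2, the test and (7) give
$$\frac u4\sum_{t\le\tau}b_t^2\le\tau^2\Delta^2+uN^2(4\sqrt\tau+18s+\zeta\tau)\le2\tau^2\Delta^2 .$$
At most $q$ of the $b_t$ are nonzero, so Cauchy–Schwarz yields $|\frac1\tau\sum_{t\le\tau} b_t|\le\sqrt8\,\Delta\sqrt{q/u}$.

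The adversary can also influence $\tau$ after seeing past noise. We must therefore bound the difference between the average noise $\bar\epsilon_\tau$ and $\xi$. It is zero if $\tau=n_1$. Otherwise (9) holds at $n_1$, while (7) gives $16u^2\theta^4\le n_1^3$. Hence $16u^2\theta^4<66u\theta^2qn_1$, which says that $4\theta^2/n_1<16.5\,q/u$. By (G1),
$$|\bar\epsilon_\tau-\xi|\le2N/\sqrt{n_1}\le\sqrt{16.5}\,\Delta\sqrt{q/u}.$$
Finally, $\sqrt8+\sqrt{16.5}<7$. ∎

### B.3 Analysis of One Phase

Let $T_j$ be the number of rounds spent in phase $j$.

**Lemma 4.** *Assume that $\mathcal G$ holds and that the guards are valid in all phases before $j$. Then every $x\in\mathcal A_j$ has $\max f-f(x)\le72\Delta_j+1/T$. If the guards of phase $j$ are valid too, and $m$ audits are begun in it, then $T_j\le C\,\ell(m,N/\Delta_j;u_j,s_j,T_c)$.*

*Proof.* In a completed phase with valid guards, Lemma 3 gives $\hat y_i=f(z_i)+\xi_i+\beta_i$ with
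$$\sum_i\beta_i^2\le49\Delta^2\sum_iq_i/u\le49\Delta^2 .$$
By (6), (G4) and Cauchy–Schwarz, $|\mu(x)-f(x)|\le\Delta+\Delta+7\Delta=9\Delta$ on the active set.

By induction, a maximiser of $f$ over $\mathcal X_T$ is therefore not eliminated in any of these phases. Every survivor of phase $j-1$ has a value within $36\Delta_{j-1}=72\Delta_j$ of that maximiser's, which is itself within $1/T$ of $\max f$. For $j=1$ the claim follows from $|f|\le1$.

For the length, sum Lemma 3 over the audits and use (8) and $\sum_i\sqrt{q_i}\le\sqrt{mT_c}$. ∎

### B.4 Proof of Theorem 1

Since $72\Delta_{J+1}\le36/T$, Lemma 4 gives $R_T\le37+72\sum_{j\le J}\Delta_jT_j$. Together with $T_j\le T$ and $m\le m(\Delta_j)$, this proves (4).

For (5), suppose that $m'$ audits are completed in a phase, and let $K$ be the Gram matrix of their points. By the chain rule for determinants,
$$\log\det(I+\Delta^{-2}K)=\sum_{i\le m'}\log\big(1+\Delta^{-2}\varsigma^2_{(z_1,\dots,z_{i-1})}(z_i)\big)\ge m'\log2. \tag{10}$$
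We have $m'n_1\le T$ and $n_1\ge\sigma^2/\Delta^2$. Repeating each point $n_1$ times shows that
$$2\gamma_T\ge\log\det(I+n_1\sigma^{-2}K)\ge m'\log2.$$
Also $m'(1+T_c)\le T$. The number of audits begun thus satisfies $m\le1+\min\{n_T,m(\Delta)\}\le3\bar\gamma$.

The term $m(1+T_c)$ of (3) contributes at most $C(1+T_c)\Lambda(n_T)$ to $\Delta_jT_j$. Each of the other terms is at most $D\Delta^{-p}$ with $p\ge1$, and
$$\Delta\min\{T,D\Delta^{-p}\}\le T(D/T)^{1/p}. \tag{11}$$
Up to constants, the pairs $(D,p)$ are
$$(\bar\gamma N^2,\,2),\qquad(\bar\gamma T_c^{2/3}N^{4/3},\,\tfrac43),\qquad(NT_c\sqrt{\bar\gamma},\,1),\qquad(\bar\gamma N\sqrt{T_cT_o},\,1).$$
Summing over the $J$ phases gives (5). ∎

### B.5 Proof of Theorem 2(a)

The next lemma adapts the projection argument of Vakili et al. (2021b).

**Lemma 5.** *In the Matérn setting, $m(\Delta)\le C\Delta^{-a}\log(2/\Delta)$ for $0<\Delta\le1$.*

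*Proof.* Represent $k$ by the features $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(S)$, regarded as a real Hilbert space. Divide $[0,1]^d$ into cubes of side $h$, and let $p=\lceil\nu\rceil$. For $x$ in the cube with corner $x_0$, approximate its feature by
$$\mathbf 1\{|\omega|\le1/h\}\;e^{i\omega\cdot x_0}\sum_{r=0}^p\frac{(i\omega\cdot(x-x_0))^r}{r!}.$$
The squared error is at most
$$\int_{|\omega|\le1/h}(\sqrt d\,h|\omega|)^{2p+2}S+\int_{|\omega|>1/h}S\le Ch^{2\nu}.$$
All these approximants lie in one subspace of dimension at most $Ch^{-d}$. Choosing $h\asymp\Delta^{1/\nu}$, we obtain a subspace of dimension $D\le C\Delta^{-a}$ that is within $\Delta/2$ of every feature.

Take a sequence of length $m$ as in the definition of $m(\Delta)$. Orthogonal projection onto the subspace splits its Gram matrix as $K'+K''$. Both parts are positive semidefinite, with $\operatorname{rank}K'\le D$, $\operatorname{tr}K'\le m$ and $\operatorname{tr}K''\le m\Delta^2/4$. As in (10),
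$$m\log2\le\log\det(I+\Delta^{-2}K')+\Delta^{-2}\operatorname{tr}K''\le D\log\Big(1+\frac m{D\Delta^2}\Big)+\frac m4 .$$
Thus $t=m/D$ satisfies $(\log2-\frac14)t\le\log(1+t)+2\log(1/\Delta)$, which gives $t\le C\log(2/\Delta)$. ∎

Since $\Delta_j\ge1/(2T)$ and $N=\sigma\sqrt{8L}$, Lemma 5 gives
$$\ell(m(\Delta_j),N/\Delta_j;u,s,u')\le CL\log T\cdot\ell_{\Delta_j}(u,s,u'). \tag{12}$$
The quantity $\ell_\Delta(T_c,T_o,T_c)$ is a sum of five terms $D\Delta^{-p}$, where $(D,p)$ ranges over
$$(\sigma^2,\,2+a),\quad(1+T_c,\,a),\quad(\sigma^{4/3}T_c^{2/3},\,\tfrac43+a),\quad(\sigma T_c,\,1+\tfrac a2),\quad(\sigma\sqrt{T_cT_o},\,1+a). \tag{13}$$
Apply (11) to each term. If $a<1$, use $\Delta\cdot D\Delta^{-a}\le D$ for the second term instead. This produces the five terms of $\mathcal R$. Now (4), (12) and $R_T\le2T$ give the result. ∎

## Appendix C: Lower Bounds

Throughout this appendix we are in the Matérn setting with Gaussian noise, and $\theta=\sigma/\Delta$.

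**Proposition 1.** *There are constants $c>0$ and $\Delta_*\in(0,1]$ with the following property. For $0<\Delta\le\Delta_*$ and integers $0\le u',s\le u$, every algorithm satisfies at least one of these statements.*

*(i) For some objective and some $(u',0)$-adversary, $R_T\ge c\Delta\min\{T,\ \ell_\Delta(u,s,u')/\sqrt{\log T}\}$ with probability at least $1/4$.*

*(ii) For some objective and some $(u,s)$-adversary, $R_T\ge\Delta T/2$ with probability at least $1/4$.*

### C.1 Objectives

We use the standard bump construction (Bull, 2011; Cai and Scarlett, 2021). Let $\psi$ be smooth and supported in $(0,1)^d$, with $0\le\psi\le1=\max\psi$. Partition $[0,1]^d$ into $\kappa^d$ cubic cells numbered $0,\dots,M$. Let $\psi_i$ be the copy of $\psi$ rescaled to cell $i$.

A change of variables in the Fourier formula gives $\|\psi_i\|_k\le C\kappa^\nu$. Take $\kappa=\lfloor c\Delta^{-1/\nu}\rfloor$ with $c$ small, and then take $\Delta_*$ small. This ensures that $M\ge\max\{8,c\Delta^{-a}\}$ and that the functions
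$$f_0=\Delta\psi_0,\qquad f_i=f_0+2\Delta\psi_i\quad(1\le i\le M)$$
all have norm at most one. Under $f_0$, each query outside cell $0$ costs $\Delta$. Under $f_i$, each query inside cell $0$ costs at least $\Delta$.

### C.2 Reduction to a Single Round

Fix an integer $0\le H\le T/2$, and put $n=\lfloor8H/M\rfloor\le H$.

A *disguise* has two ingredients. The first is a law $\Pi$ of background shifts, for which we write $Q=\Pi*\mathcal N(0,\sigma^2)$. The second is a randomised one-round attack for each height $h\in[0,2\Delta]$. At a point where the objective equals $h$, this attack produces an observation with some law $Q_h$. We require the following.

- **(D1)** $H\cdot\Pi(\mathbb R\setminus\{0\})\le u'/100$.
- **(D2)** Each attack corrupts with probability at most $p_c$ and overwrites with probability at most $p_o$, where $np_c\le u/50$ and $np_o\le s/100$.
- **(D3)** Either $n\sup_h\mathrm{KL}(Q_h\|Q)\le1/50$ or $n\sup_h\mathrm{TV}(Q_h,Q)\le1/10$.

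**Lemma 6.** *If a disguise exists, then either (ii) holds, or some $(u',0)$-adversary forces $R_T\ge(H+1)\Delta$ on $f_0$ with probability at least $1/4$.*

*Proof.* We first define adversaries that ignore their budgets. They use fresh randomness in each round.

- Under $\mathbb P_0$, the objective is $f_0$. The adversary draws $c_t\sim\Pi$ at the first $H$ queries outside cell $0$.
- Under $\mathbb P_i$, the objective is $f_i$. The adversary applies the attack for $h=f_i(x_t)$ at the first $n$ queries in cell $i$. It draws $c_t\sim\Pi$ at the first $H$ queries outside cells $0$ and $i$.

Make each adversary legal by halting it before the first action that would exceed its budget, which is $(u',0)$ and $(u,s)$ respectively. By (D1), (D2) and Markov's inequality, this changes the run with probability at most $0.01$ and $0.04$ respectively.

Let $\mathcal E$ be the event that at most $H$ queries fall outside cell $0$. If $\mathbb P_0(\mathcal E)\le0.7$, then the legal adversary for $f_0$ forces $R_T\ge(H+1)\Delta$ with probability at least $0.29$.

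Suppose instead that $\mathbb P_0(\mathcal E)>0.7$. Let $Y_i$ count the queries in cell $i$. Some $i\ge1$ has $\mathbb E_0[Y_i\mathbf 1_{\mathcal E}]\le H/M$. By Markov's inequality, the event $\mathcal E_i=\mathcal E\cap\{Y_i\le n\}$ then has $\mathbb P_0(\mathcal E_i)>0.7-1/8$.

Stop the learner's transcript when it chooses its $(H+1)$-th query outside cell $0$ or its $(n+1)$-th query in cell $i$, before the answer is given. The stopped transcript determines whether $\mathcal E_i$ holds. Up to the stopping time, the conditional laws of the observations under $\mathbb P_i$ and $\mathbb P_0$ differ only at the queries in cell $i$. There are at most $n$ of these, and at each the two laws are $Q_h$ and $Q$.

By (D3), the stopped transcripts are within $1/10$ in total variation. This follows from the chain rule and Pinsker's inequality in the first case, and from round-by-round coupling in the second. Hence $\mathcal E_i$ has probability at least $0.575-0.1-0.04>1/4$ under the legal adversary for $f_i$. On $\mathcal E_i$, at least $T/2$ queries lie in cell $0$, so (ii) holds. ∎

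### C.3 Five Disguises

Matching moments or low frequencies is a familiar device in lower bounds for the two-groups model (Cai and Jin, 2010; Kotekal and Gao, 2025; Wang et al., 2026). Here a single background law must work for all heights $h$ at once.

**Lemma 7.** *There is an absolute constant $c_1>0$ such that a disguise exists whenever $H\le c_1\,\ell(M,\theta;u,s,u')/\sqrt{\log T}$.*

*Proof.* **Preliminaries.** Fix a real Schwartz function $W$ on $\mathbb R$ whose Fourier transform is compactly supported and equals $1$ on $[-1,1]$. Choose $C_0\ge1$ such that
$$\tfrac12\sup_{|t|\le1}|W''(y-t)|\le\frac{C_0}{\pi(1+y^2)}\qquad\text{for all }y. \tag{14}$$

Let $W_\Omega(x)=\Omega W(\Omega x)$ for $\Omega\ge1$, and let $\varphi$ be the standard normal density. The function $r=\varphi-W_\Omega*\varphi$ has Fourier transform $(1-\hat W(\omega/\Omega))e^{-\omega^2/2}$, which vanishes on $[-\Omega,\Omega]$. By Cauchy–Schwarz and Plancherel,
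$$\|r\|_1\le C(\|\hat r\|_2+\|\hat r'\|_2)\le Ce^{-\Omega^2/4}.$$
Fix $\Omega=C\sqrt{\log T}$ large enough that $\|r\|_1\le1/(10T)$.

The hypothesis bounds $H$ by $6c_1/\sqrt{\log T}$ times one of the six terms of (3). For small $c_1$, one of the five conditions below therefore holds. (The term $M\cdot1$ gives $n=0$, which falls under Case 1.)

**Case 1: $n\le u/50$.** Take $\Pi=\delta_0$ and shift by $-h$. Then $Q_h=Q$, and (D2) holds with $p_c=1$ and $p_o=0$.

**Case 2: $1\le n\le\theta^2/100$.** Take $\Pi=\delta_0$ and do nothing. Then $n\,\mathrm{KL}(Q_h\|Q)\le2n/\theta^2\le1/50$.

In the remaining cases we may assume that $n>u/50$ and $n>\theta^2/100$. Then $H\ge n\ge1$, so each remaining condition forces $\sigma>0$ and $u\ge1$. Rescale so that $\sigma=1$ and $\Delta=1/\theta$. Put
$$\eta=\frac u{100n}<\frac12,\qquad V=\frac4{\theta^2\eta}.$$

The *rare shift* adds $-h/\eta$ with probability $\eta$, and otherwise does nothing. Let $X_h$ be $h$ plus this shift, and let $\Gamma_h$ be its law. Then
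$$\mathbb EX_h=0,\qquad\mathbb EX_h^2\le V,\qquad|X_h|\le2/(\theta\eta).$$
Let $X_h'$ be an independent copy. If $\theta\eta\ge2$, then $|X_hX_h'|\le1$, and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\chi^2(\Gamma_h*\varphi\,\|\,\varphi)=\mathbb Ee^{X_hX_h'}-1\le V^2. \tag{15}$$

**Case 3: $n\le(u\theta^2)^{2/3}/200$.** Take $\Pi=\delta_0$ and use the rare shift, so that $np_c=u/100$. We have
$$nV^2=\frac{16\cdot10^4\,n^3}{\theta^4u^2}\le\frac1{50}.$$
Consequently $(\theta\eta)^2=16/(\theta^2V^2)\ge800n/\theta^2>8$, so (15) applies. Since $\mathrm{KL}\le\chi^2$, (D3) holds.

**Case 4: $n\le\theta\sqrt{us}/200$.** Here $\theta\eta\ge2\sqrt{u/s}\ge2$, so (15) applies. Take $\Pi=\delta_0$. Use the rare shift, and then overwrite according to a maximal coupling of $\Gamma_h*\varphi$ with $\varphi$. This gives $Q_h=Q$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we can take $p_o=V/2$. Then
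$$np_o=\frac{200n^2}{\theta^2u}\le\frac s{200},\qquad np_c\le\frac u{100}+\frac s{200}\le\frac u{50}.$$

**Case 5: $H\le\theta\sqrt{Muu'}/(600\sqrt{C_0}\,\Omega)$.** Put $\eta'=C_0V\Omega^2$. Using $n\le8H/M$,
$$H\eta'=\frac{400\,C_0\Omega^2Hn}{\theta^2u}\le\frac{3200\,C_0\Omega^2H^2}{M\theta^2u}\le\frac{u'}{100}. \tag{16}$$
Since $H\ge n$ and $u'\le u$, this implies $\eta'\le\eta$. Hence $\eta^2\ge\eta\eta'=4C_0\Omega^2/\theta^2$, and so $\Omega|X_h|\le1$.

Let $G(x)=\Omega/(\pi(1+\Omega^2x^2))$, a Cauchy density, and define
$$e_h(x)=\mathbb E\big[W_\Omega(x-X_h)-W_\Omega(x)\big].$$
Then $\int e_h=0$. Taylor's theorem, $\mathbb EX_h=0$ and (14) give $|e_h|\le C_0V\Omega^2G=\eta'G$. It follows that both
$$\Pi=(1-\eta')\delta_0+\eta'G\qquad\text{and}\qquad\Pi_h=(1-\eta')\Gamma_h+\big[\eta'G-(1-\eta')e_h\big]$$
are probability measures. Condition (D1) is (16).

The attack draws $X\sim\Pi_h$ and shifts by $X-h$. Since $\Pi_h(\{h\})\ge(1-\eta')(1-\eta)$, we can take $p_c=2\eta$ and $p_o=0$. This gives (D2).

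Finally, $e_h=(\Gamma_h-\delta_0)*W_\Omega$, so
$$Q_h-Q=(\Pi_h-\Pi)*\varphi=(1-\eta')\,(\Gamma_h-\delta_0)*r .$$
Thus $\mathrm{TV}(Q_h,Q)\le\|r\|_1\le1/(10T)$, which gives (D3). ∎

### C.4 Proofs of Proposition 1 and Theorem 2(b)

For Proposition 1, apply Lemmas 6 and 7 with
$$H=\Big\lfloor\min\big\{T/2,\ c_1\ell(M,\theta;u,s,u')/\sqrt{\log T}\big\}\Big\rfloor ,$$
and use $M\ge c\Delta^{-a}$.

For Theorem 2(b), take $u'=u=T_c$ and $s=T_o$. For every $\Delta\le\Delta_*$, either alternative gives a $(T_c,T_o)$-adversary under which, with probability at least $1/4$,
$$R_T\ge c\,\Delta\min\{T,\ell_\Delta(T_c,T_o,T_c)\}/\sqrt{\log T}.$$
For a pair $(D,p)$ in (13), choose $\Delta=\Delta_*\min\{1,(D/T)^{1/p}\}$. Then $D\Delta^{-p}\ge T$, so the bound is at least $cT\min\{1,(D/T)^{1/p}\}/\sqrt{\log T}$. If $a<1$, choose $\Delta=\Delta_*$ for the second pair instead, which gives $c(1+T_c)/\sqrt{\log T}$. The largest of these five bounds is at least $c\,\mathcal R/\sqrt{\log T}$. ∎

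## Appendix D: Unknown Budgets (Zero-Cost Robustness)

### D.1 Proof of Theorem 3

**Necessity.** Let $\rho$ be attainable, and let $A=C\sqrt{\log T}$ with $C$ large. Take $u'\le u$ and $A\rho(u)/T<\Delta\le1$. Apply Proposition 1 with $s=0$ at accuracy $\Delta'=\Delta_*\Delta$.

Since $\Delta'T/2>\rho(u)$, alternative (ii) is impossible. Alternative (i) then gives
$$\rho(u')\ge c\Delta'\min\big\{T,\ \ell_{\Delta'}(u,0,u')/\sqrt{\log T}\big\}.$$
Since $c\Delta'T>\rho(u)\ge\rho(u')$, the minimum equals its second entry. Finally, $\ell_{\Delta'}\ge\ell_\Delta$, so $\Delta\ell_\Delta(u,0,u')\le A\rho(u')$.

**Sufficiency.** Run APE with $\delta=0.1$, $s_j=0$ and
$$u_j=\max\{u:A\rho(u)<T\Delta_j\},$$
taking $u_j=0$ if the set is empty. Lemma 1 does not require valid guards, so $\mathcal G$ has probability at least $0.9$.

Fix a $(T_c,0)$-adversary. Let $J'$ be the number of $j\le J$ with $A\rho(T_c)<T\Delta_j$. For $j\le J'$ we have $u_j\ge T_c$ and $A\rho(u_j)/T<\Delta_j$. On $\mathcal G$, Lemma 4, (12) and admissibility give
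$$\Delta_jT_j\le C\log^2(T)\,\Delta_j\ell_{\Delta_j}(u_j,0,T_c)\le CA\log^2(T)\,\rho(T_c).$$

Later phases may be misled, but they only query points of $\mathcal A_{J'+1}$. By Lemma 4, their total regret is at most $72T\Delta_{J'+1}+1$. We have $T\Delta_{J'+1}\le A\rho(T_c)$, by the definition of $J'$ if $J'<J$, and because $T\Delta_{J+1}\le1$ otherwise. Summing over the phases completes the proof. ∎

### D.2 Proof of Corollary 1

Put $U=T/R_0$, so that $R_0=U^{1+a}$. For $\sigma=1$,
$$\Delta\ell_\Delta(u,0,u')=\Delta^{1-a}+\Delta^{-1-a}+u\Delta^{1-a}+u^{2/3}\Delta^{-1/3-a}+\sqrt{uu'\Delta^{-a}}. \tag{17}$$

**Attainability.** By Theorem 3, it suffices to show that $\rho_0$ is $5$-admissible. Let $u'\le u$ and $\rho_0(u)/T<\Delta\le1$, which forces $u\le R_0$.

Each of the first four terms of (17) is at most $R_0$:

- The first two are bounded because $\Delta\ge1/U$.
- The third is bounded by $u\le R_0$ if $a\le1$, and by the last entry of $\rho_0(u)$ if $a>1$.
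- The fourth is bounded by the middle entry of $\rho_0(u)$.

For the fifth term, let $t=\rho_0(u')/R_0\in[1,U]$, so that $\Delta\ge t/U$. We must show that $uu'\Delta^{-a}\le t^2R_0^2$. The definition of $\rho_0(u')$ gives $u'\le Ut^{(1+3a)/2}$. If $a>1$, it also gives $u'\le U^2t^{a-1}$.

If $a\le1$, multiply $u'\le Ut^2$ by $u\Delta^{-a}\le R_0U^a$ to obtain the claim.

If $a>1$, then $u\Delta^{-a}\le R_0/\Delta\le R_0U/t$, so it suffices to show that $u'\le U^at^3$. For $a\le2$, this follows from $u'\le Ut^{a-1}t^{(a+3)/2}$ and $t\le U$. For $a>2$, it follows from $u'\le U^2t^{a-2}t$.

**Optimality.** By Theorem 3, $\rho$ is $A$-admissible with $A=C\sqrt{\log T}$. Put $B_1=AB$ and $r=A\rho(u)/T$, and take $B'=B_1^2$. If $r\ge1$, the claim holds because $\rho_0\le T$.

Otherwise, apply admissibility with $u'=0$, first at $\Delta=1$ and then as $\Delta\downarrow r$. By (17), each of
$$u,\qquad r^{-1-a},\qquad u^{2/3}r^{-1/3-a},\qquad ur^{1-a}$$
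is at most $B_1R_0$. With $\tilde u=u/B'$, these four bounds give, in turn,
$$\tilde u\le R_0,\qquad Tr\ge R_0/B_1,\qquad r\ge(\tilde u^2/R_0^3)^{1/(1+3a)},\qquad r\ge(\tilde u/R_0)^{1/(a-1)}\ \text{ if }a>1 .$$
Hence $A\rho(u)=Tr\ge\rho_0(\tilde u)/B_1$, and $AB_1\le B'$. ∎

## Appendix E: Unknown Noise Variance

**Proposition 2.** *The bound (4), and hence Theorem 2(a), can be achieved knowing only the sub-Gaussian parameter $\sigma$ and not $v$.*

*Proof.* Let $(u,s)=(T_c,T_o)$. Consider a phase whose design has $m\ge1$ points, and let $n_1$ be given by (2). Before the audits, compute an anchor at $z_1$ and collect $n_0=\lceil n_1+\theta u\sqrt m\rceil$ clipped observations there. Put $\hat v=\mathrm{RSS}_{n_0}/n_0$. By Lemma 2 and $s\le u$,
$$|\hat v-v|\le N^2\zeta,\qquad\text{where }\zeta=\frac4{\sqrt{n_0}}+\frac{49u}{n_0}.$$

Run the general audits of Appendix B.2 with this pair $(\hat v,\zeta)$. Lemmas 1 and 3 still apply. By (8), the bound on the length of each audit grows by at most $Cu\theta^2\zeta$. Condition (2) gives $4u\theta^2\le n_1^{3/2}$, so
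$$u\theta^2\zeta\le n_1+49\,\theta u/\sqrt m .$$
Including the calibration, the extra cost of the phase is at most $C(mn_1+\theta u\sqrt m)\le C\ell(m,\theta;u,s,u)$. Since $m\le m(\Delta)$, the proof of (4) is otherwise unchanged. ∎
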